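\documentclass[12pt]{amsart}
\usepackage{fullpage,amsmath,amssymb}

\newcommand{\mcC}{{\mathcal{C}}}
\newcommand{\bbE}{{\mathbb{E}}}
\newcommand{\bbP}{{\mathbb{P}}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{conj}{Conjecture}
\numberwithin{equation}{section}

\begin{document}

\title{Sparsest cuts and the isoperimetric number \\ of the Earth Mover's Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Earth Mover's Graph of Bourn and Willenbring has as vertices the distributions of $s$ students among $n$ grades, two being joined when their Earth Mover's Distance is one. We ask how this graph is best divided into two clusters. For all $s$ and $n$ we prove that every sparsest cut is given by a rule of the form ``at least $I$ students received one of the top $J$ grades.'' We deduce an exact formula for the isoperimetric number when $s$ is odd, $n$ is even and both are large, and an asymptotic formula for all parities. The graph is also the Hasse diagram of Young's lattice in a rectangle, and the state graph of the exclusion process on a segment.
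\end{abstract}

\maketitle

\section{Introduction}

Let $s\geq 1$ and $n\geq 2$ be integers, and let $V=\mcC(s,n)$ be the set of $n$-tuples of non-negative integers with sum $s$. The \emph{Earth Mover's Graph} $G(s,n)$ of \cite[\S 6]{BW} joins two elements of $V$ when their difference is $\pm(e_j-e_{j+1})$ for some $j$. Its path metric is the discrete Earth Mover's Distance (EMD).

For a non-empty proper subset $X\subset V$, let $\partial X$ be the set of edges with exactly one end in $X$. The \emph{sparsity} of $X$ and the \emph{isoperimetric number} (in the sense of Mohar \cite{Mo}) are
\[
 \sigma(X)=\frac{|V|\,|\partial X|}{|X|\,|V\setminus X|},
 \qquad
 i(G(s,n))=\min_{0<|X|\leq |V|/2}\frac{|\partial X|}{|X|}.
\]
We write $\sigma$ for the least value of $\sigma(X)$, and call a set attaining it a \emph{sparsest cut}. Note that $i(G(s,n))\geq\sigma/2$.

For $1\leq I\leq s$ and $1\leq J\leq n-1$, define the \emph{pass/fail set}
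\[
 H_{I,J}=\{\mu\in V:\mu_1+\cdots+\mu_J\geq I\}.
\]
The next two theorems are proved in Section \ref{sec:proofs}.

\begin{thm}\label{thm:main}
For all $s\geq1$ and $n\geq2$, every sparsest cut of $G(s,n)$ is a pass/fail set or the complement of one. Hence
\[
 \sigma=\min_{I,J}\ \frac{|V|}{|H_{I,J}|\,|V\setminus H_{I,J}|}
 \binom{I+J-2}{I-1}\binom{s+n-1-I-J}{s-I}.
\]
\end{thm}

\begin{thm}\label{thm:iso}
There is an absolute constant $n_0$ with the following property. Let $s$ be odd and $n$ even, and suppose that $n=s+1$ or $\min(s,n)\geq n_0$. Then
\begin{equation}\label{eq:exact}
 i(G(s,n))=2\binom{(s+n-3)/2}{(s-1)/2}^{2}\bigg/\binom{s+n-1}{s},
\end{equation}
and the minimum is attained only by $\{\mu:\mu_1+\cdots+\mu_{n/2}>s/2\}$ and its complement. For arbitrary parities, as $\min(s,n)\to\infty$,
\[
 i(G(s,n))\sim\sqrt{\frac{8sn}{\pi(s+n)^3}}.
\]
\end{thm}

Bourn and Willenbring discuss three graph invariants in connection with clustering: mean distance, algebraic connectivity and isoperimetric number. For $G(s,n)$ the first is the subject of their paper, and now has a closed form \cite{DFNW,BE}. The second is known from \cite{Ba,CLR}. They evaluate the third only for a graph on 21 observed grade distributions, and it does not appear to have been studied for $G(s,n)$. The spectral upper and lower bounds differ by a factor of order $\sqrt{sn(s+n)}$.

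The graph $G(s,n)$ is a token graph of a path. Ouyang \cite{Ou} gives isoperimetric inequalities for token graphs, but these require the underlying graph to stay connected when vertices are deleted. The closest result known to us is due to Christofides, Ellis and Keevash \cite{CEK}. They bound the vertex boundary in the Johnson graph, where the same sets $H_{I,J}$ are the natural candidates, to within a constant factor. As they point out, the candidates are not nested, so compressions alone cannot give an exact answer.

Our proof starts with a standard compression. We then modify a set at the last coordinate on which it depends, an idea taken from the work of Ahlswede and Khachatrian on intersecting families \cite{AK1,AK2}. This shows that a sparsest cut has many boundary edges at its last relevant coordinate, and also at its first. An averaging argument shows that there is not room for both, unless they are the same edges.

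\section{Non-technical preliminaries}

Consider a class of 30 students and the grades A, B, C, D, F. There are 46376 possible grade distributions, and two are adjacent when they differ by moving one student by one letter. We want to sort them into two large groups while separating few adjacent pairs.

One might sort by Grade Point Average, or by the sign of an eigenvector of the Laplacian. Theorem \ref{thm:main} says that the best rule is cruder: choose a passing grade and count the students who pass. Only 120 such rules need to be compared. Here are five of them.
\[
\begin{array}{l|ccc}
 \text{Rule defining } X & |X| & |\partial X| & \sigma(X)\\ \hline
 \text{at least 11 grades of A}      &  8855 & 1540 & 0.2150\\
 \text{at least 12 grades of A or B} & 23275 & 2280 & 0.1967\\
 \text{at least 13 grades of A or B} & 20805 & 2223 & 0.1938\\
 \text{at least 14 grades of A or B} & 18411 & 2142 & 0.1929\\
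 \text{at least 15 grades of A or B} & 16116 & 2040 & 0.1940
\end{array}
\]
The best rule is the fourth, tied with its mirror image. Together with the complement of the second set, it gives
\[
 0.0964<i(G(30,5))<0.0987.
\]
The spectral bounds place this number only between $0.004$ and $0.37$.

\section{Technical preliminaries}

\subsection{Words and cells}

Put $a=s$, $b=n-1$ and $N=a+b$. We identify $\mu\in V$ with the word
\[
 w=w_1\cdots w_N=1^{\mu_1}\,0\,1^{\mu_2}\,0\cdots0\,1^{\mu_n},
\]
which has $a$ ones and $b$ zeros. An edge exchanges two unequal neighboring letters, so the graph is symmetric in $a$ and $b$. Unless other random variables are named, $\bbP$ and $\bbE$ refer to a uniformly random word. We write $v(X)=|X|/|V|$ and $\beta(X)=|\partial X|/|V|$.

A \emph{cell} is a pair $c=(I,J)$ with $1\leq I\leq a$ and $1\leq J\leq b$. To it we attach the numbers
\[
 K=a+1-I,\qquad L=b+1-J,\qquad x=I+J-1,\qquad y=K+L-1=N-x.
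\]
We call $x$ the \emph{position} of $c$. The set $H_c=H_{I,J}$ consists of the words with at least $I$ ones among the first $x$ letters, that is, those in which the $I$-th one precedes the $J$-th zero. Its boundary consists of the edges $\{u10t,\,u01t\}$ in which $u$ has $I-1$ ones and $J-1$ zeros. Thus the sets $\partial H_c$ partition the edges, and $|\partial H_c|=\binom{x-1}{I-1}\binom{y-1}{K-1}$.

Let $B$ be Euler's beta function, and define
\[
 B_0=B\Big(\frac{a+1}2,\frac{b+1}2\Big),\qquad
 \Theta=\frac1{|V|B_0^2},\qquad
 \Pi=\frac{B(I,J)B(K,L)}{B_0^2},\qquad
 r=\frac{KL}{y(y+1)}.
\]
For a second cell $c'$ we write $x',y',\Pi',r'$. The Cauchy--Schwarz inequality for the beta integral gives
\begin{equation}\label{eq:CS}
 B(p,q)B(p',q')\geq B\Big(\frac{p+p'}2,\frac{q+q'}2\Big)^2 .
\end{equation}
Since $\binom{x-1}{I-1}=1/(xB(I,J))$, we have
\begin{equation}\label{eq:betaH}
 \beta(H_c)=\frac{\Theta}{xy\,\Pi},\qquad \Pi\geq1 .
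\end{equation}

Let $X^*$ be the complement of the set of reversals of the words of $X$. Then $\sigma(X^*)=\sigma(X)$ and $H_{I,J}^*=H_{K,L}$. In particular $v(H_{I,J})=1/2$ if $(I,J)=(K,L)$.

\subsection{Split simplices}

For $\nu\in\mcC(s-1,n)$, call $E_\nu=\{\nu+e_1,\dots,\nu+e_n\}$ a \emph{simplex}. (Colorings of this hypergraph are studied in \cite{MV}.) A set is \emph{split} by $X$ if it meets both $X$ and $V\setminus X$. Let $m(X)$ be the number of split simplices. Each simplex induces a path in $G(s,n)$, and these paths partition the edges. Hence
\begin{equation}\label{eq:m}
 m(X)\leq|\partial X| .
\end{equation}
We will obtain Theorem \ref{thm:main} from a stronger statement, which does not refer to the order of the grades.

\begin{thm}\label{thm:shadow}
Every non-empty proper subset $X\subset V$ satisfies
\[
 m(X)\geq\sigma\,|X|\,|V\setminus X|/|V| .
\]
If equality holds, then $X=\{\mu:\sum_{j\in S}\mu_j\geq I\}$ for some non-empty proper subset $S\subset\{1,\dots,n\}$ and some $1\leq I\leq s$.
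\end{thm}

\section{Shifted sets}

We call $X$ \emph{shifted} if it is closed under replacing neighboring letters $01$ by $10$. Pass/fail sets are shifted, and $X^*$ is shifted whenever $X$ is. A shifted set meets each path $E_\nu$ in an initial segment, so it gives equality in \eqref{eq:m}.

\subsection{Compression}

Fix $1\leq j<n$. A \emph{line} is the set of $\mu\in V$ whose coordinates outside $\{j,j+1\}$ form a given vector $\rho$. We number its points $0,\dots,q$ by the value of $\mu_{j+1}$, where $q=s-\sum_l\rho_l$. The simplex $E_\nu$ \emph{belongs} to this line if $\nu$ has the same outside coordinates. The compression $C_jX$ is obtained by replacing the part of $X$ on each line with the initial segment of the same size.

\begin{prop}\label{prop:compress}
Among the simplices belonging to any one line, $C_jX$ splits at most as many as $X$ does. A finite sequence of compressions turns $X$ into a shifted set.
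\end{prop}

\begin{proof}
There are $q$ simplices belonging to the line $\rho$. For $0\leq k<q$, the $k$-th consists of the points $k$ and $k+1$ of this line, and the point $k$ of each line $\rho+e_l$ with $l\neq j,j+1$. Suppose that $X$ has $z$ points on the line $\rho$ and $z_l$ points on the line $\rho+e_l$. The number of these simplices contained in $X$ is at most the least of the numbers $\max(z-1,0)$ and $z_l$. The number disjoint from $X$ is at most the least of the numbers $\max(q-z,0)$ and $q-z_l$. Initial segments attain both bounds.

A compression that changes $X$ lowers $\sum_{\mu\in X}\sum_l l\mu_l$, and a set fixed by every $C_j$ is shifted.
\end{proof}

\subsection{The last active cell}

Let $X$ be a shifted, non-empty proper subset of $V$, with indicator function $f$. Put $\beta_c=|\partial X\cap\partial H_c|/|V|$, and call the cell $c$ \emph{active} if $\beta_c>0$. Since $f(u10t)\geq f(u01t)$, we have
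\begin{equation}\label{eq:linear}
 \bbE[f\,(w_p-w_{p+1})]=\sum_{c\text{ at position }p}\beta_c,
 \qquad\text{and hence}\qquad
 \beta(X)=\bbE[f\,(w_1-w_N)].
\end{equation}

In the next two propositions, $c=(I,J)$ is an active cell whose position $x$ is as large as possible. Then $X$ is invariant under permutations of the last $y$ letters, so $f$ depends only on the first $x$ letters. For a word $u$ of length $x-1$ we may therefore write $f(u1)$ and $f(u0)$, whenever these prefixes occur in $V$.

\begin{prop}\label{prop:lower}
If $X$ is a sparsest cut, then $\beta_c\geq r/(\sigma y)$.
\end{prop}

\begin{proof}
Let $U$ be the set of words $u$ with $I-1$ ones and $J-1$ zeros such that $f(u1)=1$ and $f(u0)=0$. It is non-empty because $c$ is active. Form $X^+$ by adding to $X$ all words $u0t$ with $u\in U$. Form $X^-$ by removing from $X$ all words $u1t$ with $u\in U$.

The set $X^+$ is shifted. Indeed, apply $01\to10$ to an added word $u0t$. A move inside $t$ gives another added word. A move involving the displayed $0$ gives a word beginning with $u1$, which lies in $X$. A move inside $u$ gives $u'0t$ with $f(u'1)=1$, so either $f(u'0)=1$ or $u'\in U$. The same argument with the letters exchanged shows that the complement of $X^-$ is closed under $10\to01$. So $X^-$ is shifted too.

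Let $\delta_+$ and $\delta_-$ be the probabilities of the added and the removed sets, and let $M_+$ and $M_-$ be the averages of $w_1-w_N$ over them. By \eqref{eq:linear},
\[
 \beta(X^\pm)=\beta(X)\pm\delta_\pm M_\pm .
\]
Every $Y\subseteq V$ satisfies $\beta(Y)\geq\sigma v(Y)(1-v(Y))$, with equality for $Y=X$. Writing $v=v(X)$, we get
\[
 M_+\geq\sigma(1-2v-\delta_+),\qquad M_-\leq\sigma(1-2v+\delta_-).
\]
The average of $w_N$ is $K/y$ on the added set and $(K-1)/y$ on the removed set. The two averages of $w_1$ are equal if $x>1$, and are $0$ and $1$ respectively if $x=1$. Therefore
\[
 \frac1y\leq M_--M_+\leq\sigma(\delta_++\delta_-)=\sigma\frac{|U|}{|V|}\binom{y+1}{K}.
\]
Finally, $\beta_c=\frac{|U|}{|V|}\binom{y-1}{K-1}$ and $\binom{y-1}{K-1}=r\binom{y+1}{K}$.
\end{proof}

\begin{prop}\label{prop:upper}
For every cell $c'\neq c$ we have $xy\,\Pi\,\beta_c+x'y\,\beta_{c'}\leq\Theta$.
\end{prop}

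\begin{proof}
Let $T=w_1+\cdots+w_x$ and $g(k)=\bbE[f\mid T=k]$. The cells $d$ at position $x$ correspond to the integers $k$ such that $k-1$ and $k$ are both values of $T$, and then $H_d=\{T\geq k\}$. Put $\kappa_d=g(k)-g(k-1)$. Clearly $\sum_d\kappa_d\leq1$.

Since $X$ is shifted, $\bbE[fw_p\mid T=k]$ is non-increasing in $p$ for $p\leq x$. Its average over these $p$ is $kg(k)/x$, while $\bbP(w_x=1\mid T=k)=k/x$. Applying this to $k$ and to $k-1$ gives
\[
 g(k)\geq\bbE[f\mid T=k,\ w_x=1],\qquad
 g(k-1)\leq\bbE[f\mid T=k-1,\ w_x=0].
\]
The difference of the right sides is the average of $f(u1)-f(u0)$ over the words $u$ of length $x-1$ with $k-1$ ones. Hence
\begin{equation}\label{eq:kappa}
 \kappa_d\geq\beta_d/\beta(H_d)\geq0 .
\end{equation}

Next, $g(T)$ differs by a constant from $\sum_d\kappa_d\mathbf 1_{H_d}$. We apply \eqref{eq:linear} to each $H_d$, condition on $T$, and use the symmetry of $f$ in the last $y$ letters:
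\[
 \sum_d\kappa_d\beta(H_d)=\bbE[g(T)(w_1-w_N)]
 =\bbE\Big[f\,\Big(\frac Tx-\frac{a-T}y\Big)\Big]
 =\frac1x\sum_{p=1}^x\bbE[f\,(w_p-w_N)].
\]
By \eqref{eq:linear}, an active cell $e$ at position $p$ contributes $p\beta_e/x$ to the right side. So the right side is at least $\beta_c+x'\beta_{c'}/x$.

Now lower $\kappa_c$ by $\theta=\beta_c/\beta(H_c)$. This lowers the left side by $\beta_c$. The new coefficients are non-negative by \eqref{eq:kappa}, and their sum is at most $1-\theta$. Since $\beta(H_d)\leq\Theta/(xy)$ by \eqref{eq:betaH}, we obtain
\[
 \frac{x'}x\,\beta_{c'}\leq(1-\theta)\frac{\Theta}{xy}.
\]
This is the claim, because $\theta\,\Theta=xy\,\Pi\,\beta_c$.
\end{proof}

\section{Further calculations and proofs of the theorems}\label{sec:proofs}

We need one numerical inequality to set Propositions \ref{prop:lower} and \ref{prop:upper} against each other. After that we prove Theorems \ref{thm:shadow}, \ref{thm:main} and \ref{thm:iso}, in this order.

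\subsection{An inequality for the beta function}

Put $\Lambda=\sigma\Theta/N$.

\begin{prop}\label{prop:key}
If $a,b\geq2$, then $r\sqrt\Pi>\Lambda$ for every cell.
\end{prop}

\begin{proof}
Let $Q=\frac{(a+1)(b+1)}{N(N+1)}$. For $N\geq7$ we show that $r\sqrt\Pi>0.69\,Q>\Lambda$.

\medskip\noindent\emph{Step 1: the lower bound.}
If $K=1$, then $r^2B(1,L)=\frac1{y(y+1)^2}\geq\frac12B(3,L)$. By \eqref{eq:CS}, for any $N$,
\begin{equation}\label{eq:K1}
 r\sqrt\Pi\geq\frac{B(\frac{a+3}2,\frac{b+1}2)}{\sqrt2\,B_0}=\frac{a+1}{\sqrt2\,(N+2)} .
\end{equation}
This is at least $Q/\sqrt2$, since $b+1\leq N-1$. The case $L=1$ is symmetric.

If $K,L\geq2$, then $3\leq y\leq N-1$ and $KL\geq2(y-1)$. Hence
\[
 \frac{r^2B(K,L)}{B(K+2,L+2)}
 =\frac{KL}{KL+y+2}\cdot\frac{(y+2)(y+3)(y+4)}{y^2(y+1)}
 \geq\frac23\cdot\frac{(y-1)(y+4)}{y^2}\cdot\frac{(y+2)(y+3)}{y(y+1)} .
\]
The last two factors decrease for $y\geq3$, so we may replace $y$ by $N-1$. By \eqref{eq:CS},
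\[
 B(I,J)B(K+2,L+2)\geq B_0^2\Big(\frac{(a+1)(b+1)}{(N+2)(N+4)}\Big)^2 .
\]
For $N\geq7$ we have $\frac{(N-2)(N+1)}{(N-1)^2}\geq\frac{N+3}{N+2}$ and $\frac{N(N+1)}{(N-1)(N+2)}\geq1$. Therefore
\[
 \frac{r^2\Pi}{Q^2}\geq\frac23\cdot\frac{(N-2)N(N+1)^3(N+3)}{(N-1)^3(N+2)(N+4)^2}
 \geq\frac23\cdot\frac{(N+1)(N+3)^2}{(N+2)(N+4)^2}
 \geq\frac23\cdot\frac{800}{1089}>0.69^2 .
\]

\medskip\noindent\emph{Step 2: the upper bound.}
Let $h(k)=2\,\Gamma(\frac k2+1)^2/\Gamma(\frac{k+1}2)^2$. We use the Wallis-type bounds
\begin{equation}\label{eq:wallis}
 \tfrac56(k+1)\leq k+\tfrac12<h(k)<k+\tfrac47\qquad(k\geq2).
\end{equation}
To see them, note that $h(k+2)/h(k)=(\frac{k+2}{k+1})^2<\frac{k+5/2}{k+1/2}$. So $h(k)/(k+\frac12)$ decreases to its limit $1$ in steps of two. The upper bound then follows from $h(k)h(k+1)=(k+1)^2$.

The duplication formula can be written as
\[
 k!=2^k\,\Gamma\big(\tfrac{k+1}2\big)^2\sqrt{\frac{h(k)}{2\pi}}
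   =2^k\,\Gamma\big(\tfrac k2+1\big)^2\sqrt{\frac2{\pi h(k)}} .
\]
It gives the expressions in terms of $h$ below, beginning with
\begin{equation}\label{eq:Theta}
 \Theta^2=\frac{h(a)h(b)h(N)}{8\pi}.
\end{equation}
Let $H=H_{\lceil a/2\rceil,\lceil b/2\rceil}$ and $\eta=2v(H)-1$. Then $\sigma\leq4\beta(H)/(1-\eta^2)$. We show that $\frac{\pi\Lambda}{2Q}\leq\frac{13}{12}$ for $N\geq7$. This suffices, since $\frac{13}{6\pi}<0.69$. By the symmetry in $a$ and $b$ there are three cases.

\smallskip
(i) \emph{$a$ and $b$ are odd.} Here $N\geq8$, $\eta=0$ and $\beta(H)=4\Theta/N^2$. By \eqref{eq:wallis} and the inequalities of the means, $\frac{h(a)h(b)}{(a+1)(b+1)}\leq(1-\frac{6/7}{N+2})^2$, and
\[
 \frac{\pi\Lambda}{2Q}\leq\frac{h(a)h(b)h(N)}{N^3Q}
 \leq\frac{(N+\frac87)^2(N+\frac47)(N+1)}{N^2(N+2)^2}
 \leq\frac{(N+1)^4}{N^2(N+2)^2}\leq\Big(\frac{81}{80}\Big)^2 .
\]

(ii) \emph{$a=2k$ and $b=2l+1$.} Here $\eta=v(H_{k,l+1})-v(H_{k+1,l+1})=\binom{k+l}k^2/|V|$ and $\beta(H)=a\eta/(N-1)$. Since $h(b)\leq\frac65b$ and $\frac2\pi(\frac65)^2<1$,
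\[
 \eta^2=\frac{2h(b)}{\pi h(a)h(N)}\leq\frac b{(a+1)N}=1-\frac{a(N+1)}{(a+1)N}.
\]
Using $\eta\Theta=h(b)/(2\pi)$ and $b+1\leq N-1$, we get
\[
 \frac{\pi\Lambda}{2Q}\leq\frac{a\,h(b)}{N(N-1)(1-\eta^2)Q}
 \leq\frac{h(b)}{b+1}\cdot\frac N{N-1}
 \leq\frac{N(N-\frac{10}7)}{(N-1)^2}\leq\frac{13}{12}.
\]
The last inequality is equivalent to $(N-7)(N-\frac{13}7)\geq0$.

\smallskip
(iii) \emph{$a=2k$ and $b=2l$.} Here $N\geq8$. Let $p=\binom{k+l}k^2/|V|$, so that $p^2=\frac{2h(N)}{\pi h(a)h(b)}$ and $\beta(H)=\frac{ab}{N(N-2)}\,p$. A word lies in $H$ when its first half has more than $k$ ones, or has exactly $k$ ones and ends in $0$. So $\eta=p(b-a)/N$, and \eqref{eq:wallis} gives
\[
 \eta^2\leq\frac{(N+1)(b-a)^2}{(a+1)(b+1)N^2}=1-\frac{ab(N+2)^2}{(a+1)(b+1)N^2}.
\]
Using $p\,\Theta=h(N)/(2\pi)$, we get
\[
 \frac{\pi\Lambda}{2Q}\leq\frac{ab\,h(N)}{N^2(N-2)(1-\eta^2)Q}
 \leq\frac{N(N+1)^2}{(N-2)(N+2)^2}=1+\frac{5N+8}{(N-2)(N+2)^2}\leq1.08 .
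\]

\medskip\noindent\emph{Step 3: the cases $N\leq6$.}
We may assume $a\leq b$. In the following table, $\Lambda$ is bounded using $\sigma\leq\sigma(H)$ for the set $H$ shown.
\[
\begin{array}{c|cccc|cc}
 (a,b)&H&\sigma(H)&\Theta&\Lambda&\frac{a+1}{\sqrt2(N+2)}&\min_{K,L\geq2}r\\[1mm] \hline
 (2,2)&H_{2,1}&6/5  &32/(3\pi^2)  &<0.33&>0.35&1/3\\
 (2,3)&H_{1,2}&20/21&45/32        &<0.27&>0.30&3/10\\
 (2,4)&H_{1,2}&5/6  &256/(15\pi^2)&<0.25&>0.26&4/15\\
 (3,3)&H_{2,2}&4/5  &9/5          &<0.25&>0.35&3/10
\end{array}
\]
The claim follows from \eqref{eq:K1} when $K=1$ or $L=1$, and from $\Pi\geq1$ otherwise.
\end{proof}

\subsection{Proof of Theorem \ref{thm:shadow}}

\begin{proof}
By Proposition \ref{prop:compress}, compressions turn $X$ into a shifted set $Z$ with $|Z|=|X|$ and $m(X)\geq m(Z)=|\partial Z|$. This proves the inequality. Suppose that equality holds. Then $Z$ is a sparsest cut, and none of the compressions changed $m$.

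We claim that $Z$ is a pass/fail set. If $a=1$ or $b=1$, every shifted non-empty proper subset is one. So let $a,b\geq2$, and suppose that $Z$ has at least two active cells. Choose distinct active cells $c$ and $c'$, with $c$ at the largest active position and $c'$ at the smallest. Thus $x'\leq x$.

Apply Propositions \ref{prop:lower} and \ref{prop:upper} to $Z$, and also to $Z^*$, in which the order of the positions is reversed. Writing $r^*=I'J'/(x'(x'+1))$ for $c'=(I',J')$, we obtain
\begin{align*}
 \beta_c&\geq\frac r{\sigma y},& xy\,\Pi\,\beta_c+x'y\,\beta_{c'}&\leq\Theta,\\
 \beta_{c'}&\geq\frac{r^*}{\sigma x'},& x'y'\,\Pi'\beta_{c'}+x'y\,\beta_c&\leq\Theta .
\end{align*}
Since $\sigma\Theta=(x+y)\Lambda=(x'+y')\Lambda$, these combine to give
\begin{equation}\label{eq:pair}
 x\,(r\Pi-\Lambda)\leq y\,(\Lambda-r^*),\qquad
 y'(r^*\Pi'-\Lambda)\leq x'(\Lambda-r).
\end{equation}
By Proposition \ref{prop:key} we have $r\Pi>\Lambda$ and $r\Pi+r\geq2r\sqrt\Pi>2\Lambda$. The same proposition for the cell $(K',L')$ gives these inequalities for $r^*$ and $\Pi'$. So the left sides in \eqref{eq:pair} are positive, which makes $\Lambda-r$ and $\Lambda-r^*$ positive. Moreover,
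\[
 x\,(\Lambda-r)<y\,(\Lambda-r^*),\qquad y'(\Lambda-r^*)<x'(\Lambda-r).
\]
Multiplying gives $xy'<x'y$, that is, $x<x'$. This is a contradiction.

Hence $\partial Z\subseteq\partial H_c$ for a single cell $c$. Both $H_c$ and its complement induce connected subgraphs, as one sees by moving the ones to the left or to the right. Since $Z$ contains $1^a0^b$ but not $0^b1^a$, we conclude that $Z=H_c$.

It remains to undo the compressions. Write $\mu(S)=\sum_{l\in S}\mu_l$. Suppose that $Y=C_jY'$ has the form $\{\mu(S)\geq I\}$ and that $m(Y')=m(Y)$. We show that $Y'$ has this form as well. The two sets split the same lines. If $j$ and $j+1$ are both in $S$ or both outside it, no line is split and $Y'=Y$.

Otherwise, the line $\rho$ is split exactly when $\rho(S)<I\leq s-\rho(S^c)$. This condition is preserved when a coordinate of $\rho$ is lowered. The simplex $E_\nu$ is split by $Y$ exactly when $\nu(S)=I-1$, so at most one simplex belonging to each line is split. The same is true for $Y'$, because equality must hold on every line in Proposition \ref{prop:compress}. So $Y'$ meets each split line in an initial or a final segment.

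If the lines $\rho$ and $\rho+e_l$ are both split, at least two simplices belong to $\rho$, so the first or the last of them is not split by $Y'$. Then $Y'$ contains both or neither of the first points of the two lines, or both or neither of their last points. The two segments are therefore of the same kind. Descending to $\rho=0$, we see that all the segments are initial or all are final. So $Y'$ is $Y$, or is its image under the exchange of coordinates $j$ and $j+1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Let $X$ be a sparsest cut. By \eqref{eq:m} and Theorem \ref{thm:shadow}, we have $m(X)=|\partial X|$ and $X=\{\mu(S)\geq I\}$. A split simplex $E_\nu$ meets $X$ in $\{\nu+e_j:j\in S\}$, and it must contain exactly one edge of $\partial X$. So $S$ is an initial or a final segment of $\{1,\dots,n\}$. In the first case $X$ is a pass/fail set, and in the second its complement is one.
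\end{proof}

\subsection{Proof of Theorem \ref{thm:iso}}

\begin{proof}
Put $\sigma_0=16\Theta/N^2$. If $a$ and $b$ are odd, this is the sparsity of $H_c$ for the \emph{central} cell, the one with $(I,J)=(K,L)$. We will prove the following statement, for all parities.
\begin{quote}
$(*)$ If $a=b$, or if $\min(a,b)$ is large enough, then $\sigma(H_c)>\sigma_0$ for every non-central cell $c$ such that $H_c$ is a sparsest cut.
\end{quote}
Grant this. By Theorem \ref{thm:main}, we have $\sigma\geq\sigma_0$ for these $a$ and $b$. If both are odd, the central set and its complement are the only sparsest cuts. They have measure $\frac12$, so they are the only sets attaining $i(G(s,n))=\sigma_0/2$. This is \eqref{eq:exact}.

For general parities, let $\min(a,b)\to\infty$. The set $H$ in Step 2 of Proposition \ref{prop:key} has $\eta\to0$ and $\beta(H)\leq\Theta/(N^2/4-1)$. Hence $i(G(s,n))\sim\sigma_0/2$. By \eqref{eq:Theta}, this is asymptotic to $\sqrt{8ab/(\pi N^3)}$.

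To prove $(*)$, generate a random word by sorting $a$ points marked $1$ and $b$ points marked $0$, all independent and uniform on $[0,1]$. The locations of the $I$-th one and the $J$-th zero are independent, with beta distributions of parameters $(I,K)$ and $(J,L)$. Therefore
\[
 v:=v(H_c)=\bbP(D>0),\qquad D=\log\frac{G_JG_K}{G_IG_L},
\]
where $G_I,G_J,G_K,G_L$ are four independent gamma variables with the indicated shapes.

\medskip\noindent\emph{The case $a=b$.}
Let $\epsilon=(I-J)/2=(L-K)/2$. The density of $\log(G_J/G_I)$ at $u$ is $e^{-\epsilon u}(2\cosh\frac u2)^{-x-1}/B(I,J)$, and similarly for $\log(G_K/G_L)$. So $D$ has density $e^{-\epsilon u}p(u)/(B(I,J)B(K,L))$, where $p$ is the convolution of two smooth, even, log-concave functions. Thus $p$ is smooth, even and log-concave. Its integral is
\[
 W=B\big(\tfrac{x+1}2,\tfrac{x+1}2\big)B\big(\tfrac{y+1}2,\tfrac{y+1}2\big).
\]
Let $R$ have density $2p/W$ on $(0,\infty)$. Then
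\[
 \sigma(H_c)=\beta(H_c)\Big(\frac1v+\frac1{1-v}\Big)
 =\frac2{|V|\,xyW}\Big(\frac1{\bbE e^{-\epsilon R}}+\frac1{\bbE e^{\epsilon R}}\Big).
\]
The function $M(u)=\int_u^\infty p\,/p(u)$ is non-increasing, by log-concavity. It is not constant, since $p'(0)=0$. Integration by parts and Chebyshev's association inequality give, for $t=\pm\epsilon$,
\[
 \bbE e^{tR}-1=t\,\bbE[e^{tR}M(R)]\leq t\,\bbE e^{tR}\,\bbE M(R),
\]
strictly unless $t=0$. So $1/\bbE e^{tR}\geq1-t\,\bbE M(R)$. Adding the two inequalities gives $\sigma(H_c)\geq4/(|V|xyW)$, strictly unless $\epsilon=0$.

The function $xB(\frac{x+1}2,\frac{x+1}2)=2^{1-x}\sqrt\pi\,\Gamma(\frac{x+1}2)/\Gamma(\frac x2)$ is strictly log-concave, because $(\log\Gamma)''$ is strictly decreasing. Hence $4/(|V|xyW)\geq\sigma_0$, strictly unless $x=y$. Only a central cell has both $\epsilon=0$ and $x=y$.

\medskip\noindent\emph{The case of large $a$ and $b$.}
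Suppose that $(*)$ fails along a sequence with $a\leq b$ and $a\to\infty$. We then have non-central sparsest cuts $H_c$ with
\begin{equation}\label{eq:ratio}
 \frac{\sigma_0}{\sigma(H_c)}=4v(1-v)\cdot\frac{4xy}{N^2}\cdot\Pi\geq1 .
\end{equation}
Propositions \ref{prop:lower} and \ref{prop:key} give $xr\Pi\leq N\Lambda<Nr\sqrt\Pi$. Thus $x\sqrt\Pi<N$, and by reversal $y\sqrt\Pi<N$. So $\Pi<4$.

Put $A=\frac{a+1}2$ and $A'=\frac{b+1}2$, and write
\[
 I=A+\alpha,\quad K=A-\alpha,\quad J=A'+\gamma,\quad L=A'-\gamma .
\]
Define $\tau$, $\omega>0$ and $z$ by
\[
 \tau=\frac{\alpha+\gamma}{A+A'},\qquad
 \omega^2=\frac{(1-\tau^2)AA'}{2(A+A')},\qquad
 \alpha=A\tau-\omega z,\qquad\gamma=A'\tau+\omega z .
\]
Since $c$ is not central, $\Delta:=|\tau|+|z|$ is positive. From $x=N/2+\alpha+\gamma$ we get $4xy/N^2\leq1-\tau^2$. So \eqref{eq:ratio} forces $\tau^2\leq\frac34$, and $\omega^2$ has the order of $A$.

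We first estimate $\Pi$. Let $\psi=\Gamma'/\Gamma$, and put
\[
 F_A(\alpha)=\log\frac{\Gamma(A+\alpha)\Gamma(A-\alpha)}{\Gamma(A)^2},\qquad
 \chi(u)=(1+u)\log(1+u)+(1-u)\log(1-u).
\]
Integrating $\psi'(t)=\frac1t+\frac1{2t^2}+O(t^{-3})$ gives, uniformly for $|u|\leq0.9$,
\[
 F_A'(Au)=\chi'(u)+O(|u|/A),\qquad
 F_A(Au)=A\chi(u)-\tfrac12\log(1-u^2)+O(u^2/A).
\]
Now $\log\Pi=F_A(\alpha)+F_{A'}(\gamma)-F_{A+A'}(\alpha+\gamma)$. Expand about $u=\tau$, using $\chi''(\tau)=2/(1-\tau^2)$. The terms involving $\chi(\tau)$ and $\chi'(\tau)$ cancel, and uniformly for real $|z|\leq2$ we obtain
\begin{equation}\label{eq:Pi}
 \log\Pi=\tfrac12z^2-\tfrac12\log(1-\tau^2)+o(\Delta^2).
\end{equation}
For fixed $\tau$, the function $\log\Pi$ is convex in $z$. By \eqref{eq:Pi} it is eventually less than $\log4$ at $z=0$ and greater than $\log4$ at $z=\pm2$. So our cells have $|z|<2$.

We next estimate $v$, with an error that is small relative to $\Delta$. Write the characteristic function of $\omega D$ as $\phi(t)e^{\mathrm i\vartheta(t)}$, with $\phi>0$ and $\vartheta$ smooth and odd. We have $\bbE\,G_P^{\mathrm it}=\Gamma(P+\mathrm it)/\Gamma(P)$, so the product formula for $\Gamma$ gives
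\[
 \phi(t)=\prod_{P=I,J,K,L}\ \prod_{k\geq0}\Big(1+\frac{\omega^2t^2}{(P+k)^2}\Big)^{-1/2}.
\]
The numbers $\omega^2/(P+k)^2$ tend to $0$ uniformly, and their sum $\omega^2\sum_P\psi'(P)$ tends to $1$. Hence $\phi(t)\to e^{-t^2/2}$. Keeping only the factors with $P=I$ and $k\leq A$ gives
\[
 \phi(t)\leq(1+c_1t^2/A)^{-A/2}\leq(1+c_1t^2/4)^{-2}
\]
for $A\geq4$, with an absolute constant $c_1>0$. For the phase we have
\[
 \vartheta'(0)=\omega\big(F_{A'}'(\gamma)-F_A'(\alpha)\big)=z+o(\Delta).
\]
Since $|\psi'''(P+\mathrm it)|\leq\psi'''(P)=O(P^{-3})$, we also have, uniformly in $t$,
\begin{align*}
 |\vartheta'''(t)|&\leq\omega^3\,|\psi''(I+\mathrm i\omega t)-\psi''(K+\mathrm i\omega t)|
   +\omega^3\,|\psi''(J+\mathrm i\omega t)-\psi''(L+\mathrm i\omega t)|\\
 &=O\big(\omega^3|\alpha|/A^3+\omega^3|\gamma|/A'^{\,3}\big)=o(\Delta).
\end{align*}
Thus $|\vartheta(t)-zt|\leq o(\Delta)(t+t^3)$ for $t>0$. The inversion formula of Gil-Pelaez \cite{GP} is the first equality below, and dominated convergence gives the second:
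\[
 2v-1=\frac2\pi\int_0^\infty\phi(t)\frac{\sin\vartheta(t)}t\,dt
 =\frac2\pi\int_0^\infty e^{-t^2/2}\,\frac{\sin zt}t\,dt+o(\Delta)
 =2\Phi(z)-1+o(\Delta).
\]
Here $\Phi$ is the standard normal distribution function.

The number $(2\Phi(z)-1)^2$ is the standard Gaussian measure of a square in the plane, whose inscribed disc has measure $1-e^{-z^2/2}$. For $|z|\leq2$ the four corners have measure at least $c_2z^2$, with an absolute constant $c_2>0$. Therefore
\[
 \log\big(4v(1-v)\big)\leq-\tfrac12z^2-c_2z^2+o(\Delta^2).
\]
Combine this with \eqref{eq:Pi} and $4xy/N^2\leq1-\tau^2$. The logarithm of the ratio in \eqref{eq:ratio} is then at most $-c_2z^2-\frac12\tau^2+o(\Delta^2)$, which is eventually negative. This contradiction proves $(*)$.
\end{proof}

We have not computed a value for $n_0$. For any particular $s$ and $n$, Theorem \ref{thm:main} reduces the question of whether the central set is a sparsest cut to a comparison of $s(n-1)$ numbers. We expect that the restriction on size can be dropped.

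\begin{conj}
Equation \eqref{eq:exact} holds for all odd $s$ and all even $n$.
\end{conj}

\section{Relation to the spectrum and the mean distance}

We can now compare the three invariants considered in \cite{BW}. All asymptotics in this section are for $\min(a,b)\to\infty$.

The algebraic connectivity of $G(s,n)$ equals that of a path on $N$ vertices \cite{Ba,CLR}, namely $\lambda_2=2-2\cos(\pi/N)$. The maximum degree is $d_{\max}=\min(2a,2b,N-1)$. Mohar's inequalities \cite{Mo} read
\[
 \lambda_2/2\leq i(G)\leq\sqrt{\lambda_2(2d_{\max}-\lambda_2)} .
\]
By Theorem \ref{thm:iso}, the lower bound is too small by a factor of order $\sqrt{abN}$. The upper bound has the right order, whatever the ratio of $s$ to $n$:
\[
 \frac{i(G(s,n))}{\sqrt{\lambda_2(2d_{\max}-\lambda_2)}}\sim\sqrt{\frac{2\max(a,b)}{\pi^3N}},
\]
and the right side lies between $0.17$ and $0.26$.

The expected EMD between two uniformly random vertices is \cite{DFNW,BE}
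\[
 \overline\rho=\frac{ab}{4N+2}\binom{2N+2}{2a+1}\bigg/\binom Na^2\sim\frac14\sqrt{\pi abN},
\]
and the average degree is $\overline d=2ab/N$. So the isoperimetric number is asymptotically determined by the expected EMD and the average degree:
\[
 i(G(s,n))\sim\frac1{\sqrt8}\cdot\frac{\overline d}{\overline\rho}.
\]

Finally, suppose that students may move along the edges of an arbitrary connected graph on the $n$ grades. Each simplex $E_\nu$ then carries its own copy of that graph, so \eqref{eq:m} remains true. By Proposition \ref{prop:compress}, the path gives the smallest sparsity and the smallest isoperimetric number among all these graphs. The values in Theorems \ref{thm:main} and \ref{thm:iso} are therefore sharp lower bounds for the Earth Mover's Graph over any connected graph with $n$ vertices.

\end{document}
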